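# Local Feedback Asymptotically Matches Centralized Stop-and-Go Control for Finite Nonholonomic Swarms on Closed Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a swarm must move in order to come to rest in a prescribed distribution. Each of $N$ agents either stands still or follows a bracket-generating diffusion on a compact connected manifold without boundary. The only control is the choice between these modes, and the target is any bounded probability density. We construct a feedback law in which each agent compares a kernel count of its motionless neighbors with two thresholds. We assume that the kernel is positive definite, that the initially motionless agents have bounded local density, and that the switching rate, the inverse sensing radius and the number of agents per sensing volume exceed fixed powers of $1/\eta$, where $\eta$ is a small tolerance. Then, from arbitrary initial positions, the swarm almost surely halts within Wasserstein distance $O(\eta)$ of the target. Its expected motion per agent is optimal, up to a positive power of $\eta$, among all stop-and-go strategies of that accuracy, including centralized ones. As $\eta\to0$, swarms with convergent initial distributions converge, uniformly in time, to the solution of a one-phase Stefan problem. Positive definiteness is necessary: every other nonnegative, compactly supported, radial Lipschitz kernel that is positive at the origin produces equilibria far from the uniform target.

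## I. Introduction

Mean-field models reduce the control of a large robotic swarm to the control of one probability density [2]. A basic task is to spread the swarm according to a target density. Independent agents can do this by following a random motion whose invariant law is the target [3], but they then move, and consume energy, forever.

Elamvazhuthi and Berman [1] addressed this defect for nonholonomic agents. Their agents switch between diffusing and standing still, at rates determined by the local density of motionless agents. They proved that the resulting semilinear partial differential equation (PDE) converges to any bounded target density. They left open the behavior of the $N$-agent system and the tradeoff between control with and without interactions. Behind both lies the question that motivates stopping: can a finite swarm with local sensing come to rest at the target, and how much motion does it waste by lacking a supervisor?

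The control results that we know do not answer this question. The local velocity laws in [4], [5] are analyzed at the continuum level, and the particle method in [6] concerns fully actuated agents. Finite swarms on a network of patches are studied in [7]. The recent $N$-agent guarantee in [8] uses broadcast moments, starts near the target, and holds over a long but finite horizon.

Probability theory provides the benchmark. For a single process with a known initial law, reaching a target law by stopping is the Skorokhod embedding problem. Rost [9] treated it by the filling scheme, and Lovász and Winkler [10] identified the least mean stopping time for finite Markov chains. Kim and Kim [11] relate optimal Brownian stopping to the Stefan problem. The closest many-particle results concern internal diffusion-limited aggregation [12], [13]. These rely on a lattice, where a filled site stays filled. With kernel sensing, an agent that stops can overload its neighbors and force them to leave, so this monotonicity is lost.

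The **main contributions** of this article, for bracket-generating diffusions on closed connected manifolds and bounded target densities, are as follows.

1. A local feedback law under which a finite swarm halts near the target with asymptotically the least motion of any stop-and-go strategy (Theorem IV.10). It requires a positive definite kernel, polynomial conditions on the parameters, and a bounded initial density of motionless agents (Assumption IV.2).
2. Convergence of this $N$-agent system to a Stefan problem, uniformly in time, under the same assumption (Theorem IV.12).
3. A proof that, within our class of radial kernels, positive definiteness is also necessary for this guarantee (Theorem V.1). The kernel used in the simulations of [1] is not positive definite.

The law uses neither the initial distribution nor the vector fields, which only determine how small or large its parameters must be. An agent needs $N$, a reference value at its own position, and the distances to nearby motionless agents. Optimality refers to strategies that switch the given diffusion on and off. Strategies that steer the agents are not compared.

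We count switches by the descent argument for threshold networks [14]. The new steps are a localized descent inequality that replaces lattice monotonicity, and an estimate showing that moving agents spend little time near vacancies. The link between negative Fourier modes and clustering, which underlies Contribution 3, is known in soft matter and particle hydrodynamics [15], [16].

Section II fixes notation. Section III derives the centralized lower bound, and Section IV shows that local feedback attains it. Section V treats the choice of kernel and gives examples.

## II. Notation

Let $M$ be a smooth, compact, connected, $n$-dimensional Riemannian manifold without boundary, with distance $d$ and volume measure $dx$ of total mass one. We identify densities with measures and write $\langle\phi,\mu\rangle=\int\phi\,d\mu$. We set $\|\phi\|_{\rm Lip}=\|\phi\|_\infty+{\rm Lip}(\phi)$. The Wasserstein distance is $\mathcal W(\mu,\nu)=\sup\{\langle\phi,\mu-\nu\rangle:{\rm Lip}(\phi)\le1\}$. The target is a probability density $f$ with $\|f\|_\infty\le F$.

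Let $X_0,\dots,X_m$ be smooth vector fields such that $X_1,\dots,X_m$ and their iterated Lie brackets span every tangent space. A moving agent has generator
$$L=X_0+\sum_{j=1}^mX_j^2,$$
with semigroup $P_t$ and transition density $p_t(x,y)$. Stars denote adjoints with respect to $dx$.

We use two classical facts [17]–[19]. First, $p$ is smooth and strictly positive for $t>0$. Second, for some $\gamma\ge1$,
$$\|p_t\|_{C^1(M\times M)}\le Ct^{-\gamma},\qquad 0<t\le1.\tag{1}$$
By Doeblin's theorem, there is a smooth positive invariant density $\pi$ with $|p_t(x,y)-\pi(y)|\le Ce^{-ct}$ for $t\ge1$. Hence the operator
$$G\phi=\int_0^\infty\big(P_t\phi-\langle\phi,\pi\rangle\big)\,dt$$
is bounded on $L^1$ and $L^\infty$. It satisfies $LG\phi=\langle\phi,\pi\rangle-\phi$, and it preserves smoothness by hypoellipticity.

**Definition II.1.** A *sensing profile* is a Lipschitz function $\kappa:[0,\infty)\to[0,\infty)$ that vanishes on $[1,\infty)$ and satisfies $\kappa(0)>0$ and $\int_{\mathbb R^n}\kappa(|z|)dz=1$. It is *positive definite* if the Fourier transform $\hat\kappa$ of $\kappa(|\cdot|)$ on $\mathbb R^n$ is nonnegative.

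For a small sensing radius $\epsilon$, set $K(x,y)=\epsilon^{-n}\kappa(d(x,y)/\epsilon)$ and $K\mu=\int K(\cdot,y)\mu(dy)$. Since $K1=1+O(\epsilon^2)$,
$$\|K\phi-\phi\|_\infty\le C\epsilon\|\phi\|_{\rm Lip}.\tag{2}$$

The positive constants $C,c,\eta_0$, and those implicit in $O(\cdot)$, depend only on $M$, the vector fields, $\kappa$ and $F$. We fix the exponents
$$a=6+12\gamma(3+2\gamma),\qquad b=1/(1+\gamma).$$

## III. Deployment with Centralized Control

Agent $i$ has a position $Z_i(t)\in M$ and a mode $Y_i(t)$, equal to $0$ when it moves and $1$ when it is motionless. The initial state is deterministic. For smooth $u$,
$$du(Z_i)=(1-Y_i)\Big[Lu(Z_i)\,dt+\sqrt2\sum_{j=1}^mX_ju(Z_i)\,dW_{ij}\Big],\tag{3}$$
where the $W_{ij}$ are independent Wiener processes for a filtration $(\mathcal F_t)$. A *stop-and-go strategy* is any progressively measurable choice of modes, together with a solution of (3). It may use the entire past of every agent.

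Define
$$\sigma_t=\frac1N\sum_{Y_i(t)=1}\delta_{Z_i(t)},\qquad \Phi_t=\frac1N\sum_{Y_i(t)=0}\delta_{Z_i(t)},\qquad \mu_t=\sigma_t+\Phi_t.$$
Let $\alpha_t=\Phi_t(M)$, $U_t=\int_0^t\Phi_s\,ds$ and $J_t=U_t(M)$. The *motion* $J=J_\infty$ is the total time spent moving, per agent.

Averaging (3) over the agents gives
$$\langle u,\mu_t-\mu_0\rangle=\langle Lu,U_t\rangle+\mathcal M_t(u).\tag{4}$$
This identity defines $\mathcal M_t(u)$ pathwise and linearly in $u$. For deterministic $u$, it is a martingale with quadratic variation $N^{-1}\langle 2\sum_{j\ge1}(X_ju)^2,U_t\rangle$. The integrand equals $L(u^2)-2uLu$. Doob's inequality and (4) for $u^2$ therefore give
$$\mathbb E\sup_{t\le T}|\mathcal M_t(u)|\le C\Big(\frac{1+\mathbb EJ_T}{N}\Big)^{1/2}\min\big\{{\rm Lip}(u),\ \|u\|_\infty+\|Lu\|_\infty\big\}.\tag{5}$$
If $\mathbb EJ<\infty$, then $\mu_t$ converges almost surely to a limit $\mu_\infty$.

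**Problem III.1.** Determine the least expected motion needed to bring $\mu_\infty$ close to $f$.

The answer involves the dual value of the minimal-mean Skorokhod problem (compare [9], [10]),
$$\mathcal E(\mu_0,f)=\sup\{\langle u,f-\mu_0\rangle:\ u\in C^\infty(M),\ Lu\le1\}.$$
We need a version of the classical lower bound that tolerates an error in the final distribution.

**Lemma III.2.** *Let $u$ be smooth with $\psi:=1-Lu\ge0$, and let $0<s\le1$. Then $\|P_r\psi\|_1\le C$ for all $r\ge0$, and ${\rm Lip}(P_su)\le Cs^{-\gamma}$. For all probability measures $\mu,\nu$,*
$$\langle u,\nu-\mu\rangle\le\langle P_su,\nu-\mu\rangle+\int_0^s\langle P_r\psi,\nu\rangle\,dr.\tag{6}$$

*Proof.* Invariance gives $\langle P_r\psi,\pi\rangle=1$, which proves the first bound. The identity $u-P_su=\int_0^s(P_r\psi-1)dr$ proves (6). Letting $s\to\infty$ in this identity gives $u-\langle u,\pi\rangle=G\psi$, whose $L^1$ norm is at most $C$. The Lipschitz bound now follows from (1). ∎

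**Theorem III.3 (Lower Bound on Motion).** *Every stop-and-go strategy with $\mathbb EJ<\infty$ satisfies*
$$\mathbb EJ\ge\mathcal E(\mu_0,f)-C\big(\mathbb E\,\mathcal W(\mu_\infty,f)\big)^b.$$
*Moreover, $0\le\mathcal E(\mu_0,f)\le C\,\mathcal W(\mu_0,f)^b$.*

*Proof.* If $Lu\le1$, then $LP_su\le1$, so (4) gives $\mathbb E\langle P_su,\mu_\infty-\mu_0\rangle\le\mathbb EJ$. Since $f$ is bounded, Lemma III.2 yields
$$\langle u,f-\mu_0\rangle\le\mathbb EJ+Cs^{-\gamma}\,\mathbb E\,\mathcal W(\mu_\infty,f)+Cs.$$
Optimize over $s\in(0,1]$ and take the supremum over $u$. For the last assertion, use $u=0$ and the strategy in which no agent moves. ∎

**Remark III.4 (Cost without interactions).** Suppose that an agent uses only its own history and must stop with law $f$ from every starting point $x$. By (4), its expected motion is at least $\mathcal E(\delta_x,f)$. Testing with a small negative multiple of a bump function at $x$ shows that $\mathcal E(\delta_x,f)\ge c$. Such a swarm pays a fixed cost even when it starts near the target, where $\mathcal E(\mu_0,f)$ is nearly zero.

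## IV. Deployment with Local Agent Interactions

**Problem IV.1.** Construct a local, time-invariant, identity-free feedback law under which a finite swarm halts near $f$ with motion close to $\mathcal E(\mu_0,f)$.

Fix a tolerance $\eta>0$ and a probability density $f_\eta$ with
$$f_\eta\le C,\qquad{\rm Lip}(f_\eta)\le C/\eta,\qquad\mathcal W(f_\eta,f)\le\eta.$$
One is obtained by spreading the mass of $f$ at each $y$ proportionally to $(\eta-d(\cdot,y))_+$. If $f\equiv1$, we take $f_\eta\equiv1$. Define the reference $g$, the dead band $\zeta$, and the *reading* $\rho_i$ of agent $i$ by
$$g=f_\eta+\eta,\qquad\zeta=\eta^3,\qquad\rho_i=\frac1N\sum_{j\ne i,\ Y_j=1}K(Z_i,Z_j).$$

**Control law.** Each agent has an independent Poisson clock of rate $\lambda$. When the clock of agent $i$ rings:

- if the agent is moving and $\rho_i\le g(Z_i)$, it stops;
- if the agent is motionless and $\rho_i\ge g(Z_i)+\zeta$, it restarts.

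This is a hybrid switching diffusion with bounded rates, constructed by solving (3) between rings. We call an agent *enabled* if it would switch at a ring, and write $\beta_t$ for the fraction of enabled agents. The swarm *halts* at the first time $\tau$ with $\alpha_\tau=\beta_\tau=0$. Its state never changes afterward.

**Assumption IV.2.**

1. The sensing profile $\kappa$ is positive definite.
2. The parameters satisfy $\eta\le\eta_0$, $\epsilon\le\eta^a$, $\lambda\ge\eta^{-a}$ and $N\epsilon^n\ge\eta^{-3}$, where $\eta_0$ is a sufficiently small constant.
3. Every initially motionless agent has reading at most $F$.

This assumption is in force throughout the section. Condition 3 holds for arbitrary positions if all agents start in motion. With $h=\zeta^{3+2\gamma}$, Condition 2 implies
$$\max\{\epsilon,\ \lambda^{-1},\ N^{-1}\}\le\zeta^2h^{4\gamma}.\tag{7}$$

**Remark IV.3 (Infinite motion under the law of [1]).** In the PDE of [1], let $y_1,y_2$ be the moving and motionless densities, with $y_2(0)=0$. The deficit $f-y_2$ stays nonnegative, and the stopping rate is at most $k(f-y_2)$ for a Lipschitz constant $k$. Hence $f-y_2\ge f\exp(-k\int_0^ty_1ds)$. Mass conservation and Jensen's inequality give $\dot J_t\ge e^{-kFJ_t}$, so $J_t\ge(kF)^{-1}\log(1+kFt)$. That law converges, but its total motion is infinite.

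### A. Stability Analysis

We write $v_t=g-K\sigma_t$ for the sensed deficit and $w_t=(v_t)_+$ for its positive part. Let $S(s,t)$ be the number of switches during $(s,t]$, divided by $N$.

**Lemma IV.4.** *At all times, $\sigma_t(B(x,\epsilon))\le C\epsilon^n$ for every $x$. Consequently $\rho_i\le C$ and $|v_t|\le C$, and every Lipschitz $\phi\ge0$ satisfies*
$$\langle\phi,\sigma_t\rangle\le C\|\phi\|_1+C\epsilon\|\phi\|_{\rm Lip}.\tag{8}$$

*Proof.* Choose $r_0>0$ with $\kappa\ge\kappa(0)/2$ on $[0,2r_0]$. If a ball of radius $r_0\epsilon$ contains $k$ motionless agents, each has reading at least $(k-1)\kappa(0)/(2N\epsilon^n)$. Initially these readings are at most $F$. The number $k$ increases only when an agent with reading at most $\|g\|_\infty$ stops in the ball. Thus $k\le1+CN\epsilon^n\le CN\epsilon^n$ at all times. A bounded number of such balls covers $B(x,\epsilon)$. Finally, (8) follows from $K\sigma_t\le C$, the symmetry of $K$, and (2). ∎

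Next, for Lipschitz $\phi\ge0$, define the localized potential
$$H_\phi(t)=\frac1N\sum_{Y_i(t)=1}\phi(Z_i)\Big(\frac{\rho_i}2-g(Z_i)\Big).$$

**Lemma IV.5 (Local Descent).** *For $0\le s\le t\le\infty$,*
$$S(0,\infty)\le\frac C\zeta,\qquad\mathbb E\int_0^\infty\beta_r\,dr\le\frac C{\zeta\lambda},\qquad H_\phi(t)\le H_\phi(s)+\frac{C\epsilon}\zeta{\rm Lip}(\phi).\tag{9}$$

*Proof.* The potential changes only at switches. By the symmetry of $K$ and Lemma IV.4, a stop of agent $i$ changes it by
$$\frac1N\Big[\phi(Z_i)\big(\rho_i-g(Z_i)\big)+O\big(\epsilon\,{\rm Lip}(\phi)\big)\Big],$$
and a restart changes it by the negative of this expression.

For $\phi=1$, stops do not increase the potential, and each restart lowers it by at least $\zeta/N$. Since $|H_1|\le C$, there are at most $CN/\zeta$ restarts. Stops outnumber restarts by at most $N$, which proves the first bound. The second follows from $\mathbb ES(0,\infty)=\lambda\,\mathbb E\int_0^\infty\beta_r\,dr$. For general $\phi\ge0$, each switch raises $H_\phi$ by at most $C\epsilon\,{\rm Lip}(\phi)/N$. Summing over switches proves the third. ∎

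For a signed measure $e$, let $Q_\phi(e)=\int\phi\,Ke\,de$. The next lemma is the only place where positive definiteness enters. Its proof uses a quadratic partition of unity, as in IMS localization [20].

**Lemma IV.6.** *If $|e|(B(x,\epsilon))\le A\epsilon^n$ for all $x$, and $\phi\ge0$ is Lipschitz, then $Q_\phi(e)\ge-CA^2\epsilon\|\phi\|_{\rm Lip}$.*

*Proof.* Put $\ell=\sqrt\epsilon$. Choose functions $\chi_k$, supported in balls of radius $2\ell$ with bounded overlap, such that $\sum_k\chi_k^2=1$ and ${\rm Lip}(\chi_k)\le C/\ell$. Let $z_k$ be normal coordinates on the $k$th ball. The kernel
$$K^+(x,y)=\sum_k\chi_k(x)\chi_k(y)\,\epsilon^{-n}\kappa\big(|z_k(x)-z_k(y)|/\epsilon\big)$$
is positive semidefinite.

On each ball, $|z_k(x)-z_k(y)|=(1+O(\ell^2))\,d(x,y)$. For $d(x,y)\le2\epsilon$, we also have
$$\sum_k\chi_k(x)\chi_k(y)=1-\tfrac12\sum_k\big(\chi_k(x)-\chi_k(y)\big)^2=1+O(\epsilon).$$
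Hence $|K-K^+|\le C\epsilon^{1-n}\mathbf 1_{\{d\le2\epsilon\}}$. Moreover,
$$\Big|\tfrac12(\phi(x)+\phi(y))-\sqrt{\phi(x)\phi(y)}\Big|\le\tfrac12|\phi(x)-\phi(y)|.$$
Thus the symmetrized kernel of $Q_\phi$ differs from the positive semidefinite kernel $\sqrt{\phi(x)\phi(y)}K^+(x,y)$ by at most $C\epsilon^{1-n}\|\phi\|_{\rm Lip}\mathbf 1_{\{d\le2\epsilon\}}$. The set $\{d\le2\epsilon\}$ has $|e|\otimes|e|$-measure at most $CA^2\epsilon^n$. ∎

We now show that the motionless agents cannot substantially overfill a region, and that a nearly full region stays nearly full. Both statements hold up to an error controlled by the enabled fraction.

**Proposition IV.7 (Approximate Monotonicity).** *For every Lipschitz $\psi\ge0$ and every $t\ge0$,*
$$\int\psi\,v_t\,dx\ge-C\big(\eta^2+\beta_t/\eta\big)\|\psi\|_{\rm Lip}.\tag{10}$$
*For finite $s\ge0$ and $s\le t\le\infty$, everywhere on $M$,*
$$(P_hv_t)^2\le C\big(P_hw_s+\zeta+h^{-\gamma}\beta_s\big).\tag{11}$$

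*Proof.* Let $\phi\ge0$ be Lipschitz, and put $\theta=\kappa(0)/(N\epsilon^n)\le C\zeta$. Expanding $Q_\phi$ and using (2) gives
$$Q_\phi(\sigma_t-g)=2H_\phi(t)+\int\phi g^2dx+\theta\langle\phi,\sigma_t\rangle+O\big(\epsilon\eta^{-1}\|\phi\|_{\rm Lip}\big).$$
A motionless agent that is not enabled has $\rho_i<g(Z_i)+\zeta$. Therefore
$$2H_\phi(s)\le\zeta\langle\phi,\sigma_s\rangle+C\beta_s\|\phi\|_\infty-\langle\phi g,\sigma_s\rangle.$$
By (2), $\int\phi g^2dx-\langle\phi g,\sigma_s\rangle=\int\phi g\,v_s\,dx+O(\epsilon\eta^{-1}\|\phi\|_{\rm Lip})$. Combining these relations with (8) and (9), we obtain
$$Q_\phi(\sigma_t-g)\le\int\phi g\,v_s\,dx+C\Big(\zeta\|\phi\|_1+\beta_s\|\phi\|_\infty+\frac\epsilon\zeta\|\phi\|_{\rm Lip}\Big).\tag{12}$$

To prove (10), take $s=t$ and $\phi=\psi/g$. Then $\|\phi\|_\infty\le\|\psi\|_\infty/\eta$ and $\|\phi\|_{\rm Lip}\le C\eta^{-3}\|\psi\|_{\rm Lip}$. Bound the left side of (12) from below by Lemma IV.6, and use (7).

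To prove (11), fix $x$ and take $\phi=p_h(x,\cdot)$ and $z=P_hv_t(x)$. Then $\|\phi\|_1=1$, $\|\phi\|_{\rm Lip}\le Ch^{-\gamma}$ and $|z|\le C$. By (2), $\langle\phi,\sigma_t-g\rangle=-z+O(\epsilon h^{-\gamma})$, and hence
$$Q_\phi(\sigma_t-g+z)=Q_\phi(\sigma_t-g)-z^2+O(\epsilon h^{-\gamma}).$$
The left side is at least $-C\epsilon h^{-\gamma}$ by Lemma IV.6. Now apply (12) and (7). ∎

**Corollary IV.8.** *At all times, $\mathcal W(\mu_t,f)\le C(\eta+\alpha_t+\beta_t/\eta)$.*

*Proof.* It suffices to test against $1$-Lipschitz functions $\psi$ with $\min\psi=0$. By (2),
$$\langle\psi,\mu_t-f_\eta\rangle\le C(\alpha_t+\eta+\epsilon)-\int\psi\,v_t\,dx.$$
Use (10) and $\mathcal W(f_\eta,f)\le\eta$. ∎

### B. Optimality of the Motion

We next show that agents spend little time moving near the vacancies $\{w_t>0\}$. The difficulty is that this set has structure at scale $\epsilon$ and depends on the paths of the same agents.

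**Proposition IV.9 (Motion near Vacancies).** *For every $T\le\infty$,*
$$\mathbb E\int_0^T\langle P_hw_t,\Phi_t\rangle\,dt\le C\zeta(1+\mathbb EJ_T).$$

*Proof.* For deterministic times $r<t'$, continue every agent that is moving at time $r$ until time $t'$, using its own Wiener processes and allowing no stops. Let $\Phi^{r\to t'}$ assign mass $1/N$ to each resulting position. Given $\mathcal F_r$, these positions are independent, with densities $p_{t'-r}(Z_i(r),\cdot)$. By pathwise uniqueness,
$$\|\Phi^{r\to t'}-\Phi_{t'}\|_{\rm TV}\le2S(r,t').\tag{13}$$

Set $k=\zeta^2$ and $R=\zeta^{-1}k^{-\gamma}$, so that $h\le k$ and $Rh=\zeta^2$. Fix $t\ge k$, and put $t'=t+h$ and $r=t'-k\in[0,t]$. Since $w_t$ is $\mathcal F_t$-measurable, (13) gives
$$\mathbb E\langle P_hw_t,\Phi_t\rangle=\mathbb E\langle w_t,\Phi^{t\to t'}\rangle\le\mathbb E\langle w_t,\Phi_{t'}\rangle+C\,\mathbb ES(t,t').$$

Let $\Sigma$ assign mass $1/N$ to the location of each switch in $(t,t']$. Then $w_t\le w_{t'}+\min\{C,K\Sigma\}$. A moving agent at a point where $w_{t'}>0$ is enabled at time $t'$. Writing $\Psi=\Phi^{r\to t'}$ and using (13) again, we get
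$$\langle w_t,\Phi_{t'}\rangle\le C\beta_{t'}+CS(r,t')+\langle\min\{C,K\Sigma\},\Psi\rangle.$$

Split $\Psi=\Psi_1+\Psi_2$, where $\Psi_1$ consists of the atoms $x$ with $\Psi(B(x,2\epsilon))\le R\epsilon^n$. Any $\epsilon$-ball containing such an atom lies in $B(x,2\epsilon)$. Thus $K\Psi_1\le CR$ everywhere, and
$$\langle K\Sigma,\Psi_1\rangle=\langle K\Psi_1,\Sigma\rangle\le CR\,S(t,t').$$
For $\Psi_2$, conditional independence and (1) give
$$\mathbb E[\Psi_2(M)\mid\mathcal F_r]\le\frac{\mathbb E[(\Psi\otimes\Psi)\{d\le2\epsilon\}\mid\mathcal F_r]}{R\epsilon^n}\le\frac{\alpha_r/N+Ck^{-\gamma}\epsilon^n\alpha_r^2}{R\epsilon^n}\le C\zeta\alpha_r.$$
Altogether,
$$\mathbb E\langle P_hw_t,\Phi_t\rangle\le C\,\mathbb E\big[R\,S(t,t+h)+S(r,r+k)+\beta_{t+h}+\zeta\alpha_r\big].$$

Integrate over $k\le t\le T$. Each switch contributes to the first term for a duration at most $h$, and to the second for a duration at most $k$. By (9), the integral is at most
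$$C\Big(\frac{Rh+k+\lambda^{-1}}\zeta+\zeta\,\mathbb EJ_T\Big)\le C\zeta(1+\mathbb EJ_T).$$
Times $t\le k$ contribute at most $Ck$. ∎

We can now solve Problem IV.1. Since $g$ has mass $1+\eta$, some vacancies remain at the end. They have been present throughout, so little motion has taken place near them. They therefore play the role of the halting state in [10] and supply a nearly optimal test function for $\mathcal E$.

**Theorem IV.10 (Global Deployment with Asymptotically Minimal Motion).** *Under Assumption IV.2:*

1. *The swarm halts almost surely, after at most $CN\eta^{-3}$ switches, and $\mathbb E\tau\le CN$.*
2. *Almost surely, $\mathcal W(\mu_\infty,f)\le C\eta$. In addition, $\mathbb E\int_0^\infty(\mathcal W(\mu_t,f)-C\eta)_+dt\le C$.*
3. *The motion satisfies*
$$\mathbb E\,\big|J-\mathcal E(\mu_0,f)\big|\le C\eta^b.$$

*In particular, if another stop-and-go strategy starts from the same positions, has motion $J'$, and has expected final error at most $A\eta$, then $\mathbb EJ\le\mathbb EJ'+C(1+A)\eta^b$.*

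*Proof.* *Step 1: A random test function.* Fix $T<\infty$ and put $q=(P_hv_T)^2$. Integrate (11), with $t=T$, against $\Phi_s\,ds$ over $[0,T]$. Proposition IV.9, (9) and (7) give
$$\mathbb E\langle q,U_T\rangle\le C\zeta(1+\mathbb EJ_T).\tag{14}$$
We have $\int v_T\,dx\ge\eta-C\epsilon$. Also, $\frac d{dr}\int P_rv_T\,dx=\int(L^*1)P_rv_T\,dx=O(1)$. Hence $\int P_hv_T\,dx\ge\eta/2$, and Cauchy–Schwarz gives $\langle q,\pi\rangle\ge c\eta^2$. Define
$$\psi=q/\langle q,\pi\rangle,\qquad u=G\psi.$$
Then $Lu=1-\psi\le1$ and $\|\psi\|_\infty+\|u\|_\infty\le C\eta^{-2}$. By (4),
$$J_T=\langle u,\mu_T-\mu_0\rangle+\mathcal R_T,\qquad\mathcal R_T:=\langle\psi,U_T\rangle-\mathcal M_T(u).\tag{15}$$

*Step 2: The remainder.* Since $u$ is random, (5) does not apply to it directly. Let $\phi_{yz}=p_h(\cdot,y)p_h(\cdot,z)$. By linearity,
$$\mathcal M_T(Gq)=\iint\mathcal M_T(G\phi_{yz})\,v_T(y)v_T(z)\,dy\,dz.$$
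Here $|v_T|\le C$, and the deterministic functions $G\phi_{yz}$ and $LG\phi_{yz}$ are bounded by $Ch^{-2\gamma}$. By (5) and (7), $\mathbb E|\mathcal M_T(Gq)|\le C\zeta(1+\mathbb EJ_T)$. Together with (14) and $\zeta=\eta^3$, this yields
$$\mathbb E|\mathcal R_T|\le C\eta(1+\mathbb EJ_T).\tag{16}$$

*Step 3: Halting.* For small $\eta_0$, (15) and (16) imply $\mathbb EJ_T\le C\eta^{-2}$ for every finite $T$. Hence $\mathbb EJ<\infty$. Before halting, $\alpha_t+\beta_t\ge1/N$, so (9) gives
$$\mathbb E\tau\le N(\mathbb EJ+C\zeta)<\infty.$$
Thus $\mu_\infty=\sigma_\infty$, and Corollary IV.8 gives $\mathcal W(\mu_\infty,f)\le C\eta$. Steps 1 and 2 now apply with $T=\infty$ as well.

*Step 4: The sharp bound.* Take $T=\infty$. Since $Lu\le1$, we have $\langle u,f-\mu_0\rangle\le\mathcal E(\mu_0,f)$ for every outcome. Lemma III.2 gives
$$\langle u,\mu_\infty-f\rangle\le Cs^{-\gamma}\eta+\int_0^s\langle P_r\psi,\sigma_\infty\rangle\,dr.$$
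The range $r\le\zeta$ contributes at most $C\zeta\eta^{-2}=C\eta$. For $\zeta\le r\le1$, we have $\|P_r\psi\|_1\le C$ and $\|P_r\psi\|_{\rm Lip}\le C\zeta^{-\gamma}$, so the integrand is at most $C$ by (8) and (7). Choosing $s=\eta^b$, we obtain
$$J\le\mathcal E(\mu_0,f)+C\eta^b+|\mathcal R_\infty|.$$

Since $\mathcal E\le C$, (16) gives first $\mathbb EJ\le C$ and then $\mathbb E(J-\mathcal E)_+\le C\eta^b$. Theorem III.3 gives $\mathbb E(J-\mathcal E)\ge-C\eta^b$. These bounds prove assertion 3. The rest of assertions 1 and 2 follows from $\mathbb EJ\le C$, (9) and Corollary IV.8. The comparison with other strategies follows from Theorem III.3. ∎

**Remark IV.11.** For large $N$, the choice $\eta=N^{-1/(an+3)}$ and $\epsilon=1/\lambda=\eta^a$ makes both errors decay polynomially in $N$. Alternatively, fix $\eta$ and take $N\epsilon^n=\eta^{-3}$. Each agent then counts at most $C\eta^{-3}$ neighbors, however large the swarm is.

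The same law is asymptotically optimal for every smooth position-dependent running cost $\phi\ge0$. Indeed, by (4), every strategy with $\mathbb EJ<\infty$ has
$$\mathbb E\langle\phi,U_\infty\rangle=\langle\phi,\pi\rangle\,\mathbb EJ-\mathbb E\langle G\phi,\mu_\infty-\mu_0\rangle.$$

### C. The Mean-Field Limit

For a probability measure $\bar\mu_0$, consider the time-integrated one-phase Stefan problem
$$\partial_t\bar U=L^*\bar U+\bar\mu_0-\bar\sigma,\qquad0\le\bar\sigma\le f,\qquad\bar U\,(f-\bar\sigma)=0.\tag{17}$$
We require $\bar U\in C([0,\infty);L^1(M))$, $\bar U\ge0$ and $\bar U_0=0$. The equation holds in distributions, and the constraints hold almost everywhere. The associated swarm distribution is $\bar\mu_t=\bar\mu_0+L^*\bar U_t$.

**Theorem IV.12 (Uniform-in-Time Limit).** *Fix $f$ and $\kappa$. Consider a sequence of swarms satisfying Assumption IV.2, with $\eta\to0$ and $\mu_0\to\bar\mu_0$ weakly. Then (17) has a unique solution, $\bar\mu_t\to f$ as $t\to\infty$, and*
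$$\sup_{t\ge0}\mathcal W(\mu_t,\bar\mu_t)\to0\quad\text{in probability}.$$

*Proof.* *Uniqueness.* The difference $V=\bar U-\bar U'$ of two solutions satisfies $V_t=\int_0^tP^*_{t-s}(\bar\sigma'_s-\bar\sigma_s)ds$. The semigroup $P_t^*$ is contractive on $L^2(dx/\pi)$, so
$$\int\frac{V_t^2}\pi\,dx\le2\int_0^t\!\!\int\frac{V(\bar\sigma'-\bar\sigma)}\pi\,dx\,ds.$$
The constraints give $V(\bar\sigma'-\bar\sigma)=\bar U(\bar\sigma'-f)+\bar U'(\bar\sigma-f)\le0$. Hence $V=0$ and $\bar\sigma=\bar\sigma'$.

*Compactness.* By (5), (7), (9), (14) and Theorem IV.10, the following quantities tend to zero in mean, where $u$ is any smooth function:
$$\sup_t|\mathcal M_t(u)|,\qquad|J-\mathcal E(\mu_0,f)|,\qquad\eta^{-1}\int_0^\infty\beta_t\,dt,$$
$$\Xi=\int_0^\infty e^{-t}|\langle P_hv_t,U_t\rangle|\,dt,\qquad\Theta=\int_h^1\!\!\int\sup_t|\mathcal M_t(p_r(\cdot,y))|\,dy\,dr.$$
Realize the swarms on one probability space. Every subsequence has a further subsequence along which these limits hold almost surely. A countable $C^2$-dense set of functions $u$ suffices, by (4). Fix an outcome on which the limits hold.

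The map $t\mapsto U_t$ is $1$-Lipschitz in total variation, and $K\sigma_t\le C$. Along a subsequence, therefore, $U_t\to\bar U_t$ weakly and locally uniformly in $t$, and $K\sigma\to\bar\sigma$ weak-$*$ in $L^\infty((0,\infty)\times M)$. Then $v\to f-\bar\sigma$ weak-$*$, and (10) gives $\bar\sigma\le f$. Identity (4) gives the equation in (17) and the convergence $\mu_t\to\bar\mu_t$.

*The last constraint.* Apply (4) to $p_r(\cdot,y)$ and use $\partial_rp_r=L_xp_r$. For $h\le r\le s\le1$, integration gives
$$\|P_s^*U_t-P_r^*U_t\|_1\le2s+\Theta.$$
For fixed $s$, $P_s^*U_t\to P_s^*\bar U_t$ uniformly on $M$. It follows that $P_s^*\bar U_t$ is Cauchy in $L^1$ as $s\to0$, so $\bar U_t\in L^1$. Taking $r=h$ then shows that $P_h^*U_t\to\bar U_t$ in $L^1$. Since $\langle P_hv_t,U_t\rangle=\int v_t\,P_h^*U_t\,dx$ and $\Xi\to0$,
$$\int_0^\infty\!\!\int e^{-t}\,\bar U\,(f-\bar\sigma)\,dx\,dt=0.$$
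The integrand is nonnegative, so (17) holds. By uniqueness, the limit does not depend on the outcome or the subsequence.

*Long times.* The functions $\bar U_t$ increase to a limit $\bar U_\infty$ of mass $\bar J\le\liminf J<\infty$. By (17),
$$\int_t^{t+1}\bar\mu_s\,ds\le f+\bar U_{t+1}-\bar U_t.$$
Hence the probability measure $\lim_t\bar\mu_t=\bar\mu_0+L^*\bar U_\infty$ is at most $f$, and so equals $f$. If $Lu\le1$, it follows that $\langle P_su,f-\bar\mu_0\rangle\le\bar J$. Lemma III.2 then gives
$$\mathcal E(\mu_0,f)\le\bar J+Cs^{-\gamma}\mathcal W(\mu_0,\bar\mu_0)+Cs.$$
Therefore $J\to\bar J$. The tail $J-J_T$ converges to $\bar J-\|\bar U_T\|_1$, which is arbitrarily small for large $T$. Thus $U_t\to\bar U_t$ weakly, uniformly on $[0,\infty)$. By (4), $\sup_t|\langle u,\mu_t-\bar\mu_t\rangle|\to0$ for every smooth $u$. Since $M$ is compact, this proves the claim. ∎

## V. Choice of the Sensing Kernel

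Every sensing profile gives the same density reading in the formal limit $\epsilon\to0$. The equilibria of the finite swarm nevertheless depend on the profile.

**Theorem V.1 (Necessity of Positive Definiteness).** *Let $\kappa$ be a sensing profile that is not positive definite, and let $f\equiv1$. There is $c>0$ such that, whenever $\epsilon$ is sufficiently small and $N\epsilon^n$ is sufficiently large, some configuration of $N$ motionless agents satisfies*
$$K\sigma(Z_i)\le1-c\ \text{ for all }i,\qquad\mathcal W(\sigma,f)\ge c.$$
*This configuration is an equilibrium for every $\eta$ and $\lambda$. Hence Theorem IV.10 holds for a sensing profile if and only if that profile is positive definite.*

*Proof.* Choose $\xi\ne0$ along a coordinate axis with $\hat\kappa(\xi)<0$. Consider nonnegative measures $\omega$ on $\mathbb R^n$ that have mean density one and are periodic under $(2\pi/|\xi|)\mathbb Z^n$. Let $I(\omega)$ be the mass per unit volume of $(\kappa(|\cdot|)*\omega)\,\omega$. By weak compactness and continuity, $I$ has a minimizer $\omega$. Testing with $1+\cos(\xi\cdot z)$ shows that the minimum satisfies
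$$I_0\le1+\hat\kappa(\xi)/2<1.$$
Mass-preserving variations $(1+s\phi)\omega$ show that $\kappa(|\cdot|)*\omega$ is constant $\omega$-almost everywhere. By continuity, it equals $I_0$ on the support of $\omega$.

Choose $\Lambda>1$ with $\Lambda I_0<1$, and a ball $B_0\subset M$ with $\Lambda(1-{\rm vol}\,\overline{B_0})>1$. For small $r$, Vitali's covering theorem provides finitely many disjoint closed balls outside $B_0$, of radius at most $r$, whose Euclidean volumes in normal coordinates sum to more than $1/\Lambda$. On each of them, place the measure $A\mapsto\Lambda\epsilon^n\omega(A/\epsilon)$ in those coordinates. Call the sum $\nu$.

For small $\epsilon$, the balls are more than $2\epsilon$ apart, $\nu(M)\ge1$, and $\nu(B(x,2\epsilon))\le C\epsilon^n$. The coordinates distort distances by a factor $1+O(r^2)$, so
$$K\nu\le\Lambda I_0+Cr^2\quad\text{on the support of }\nu.$$

For $\vartheta\in(0,1)$, partition $M$ into cells of diameter at most $\vartheta\epsilon$, with at most $C\vartheta^{-n}$ cells meeting any $\epsilon$-ball. In each cell $D$ with $\nu(D)>0$, put $\lceil N\nu(D)\rceil$ agents at a point of the support of $\nu$. Discard agents until $N$ remain. Since $\kappa$ is Lipschitz and nonnegative,
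$$K\sigma(Z_i)\le\Lambda I_0+C\Big(r^2+\vartheta+\frac{\vartheta^{-n}}{N\epsilon^n}\Big).$$
Fix $r$ and $\vartheta$ small, and then take $N\epsilon^n$ large. The right side is then at most $1-c$, so no agent can restart, and Condition 3 of Assumption IV.2 holds. No agent lies in $B_0$, which bounds $\mathcal W(\sigma,f)$ from below. ∎

**Example V.2 (Two kernels).** Let $\kappa(r)$ be proportional to the volume of the intersection of two Euclidean balls of radius $1/2$ whose centers are $r$ apart. This profile is a self-convolution, so it is positive definite.

The simulations in [1] use $\kappa(r)\propto\exp(-1/(1-r^2))$ for $r<1$. Here $\kappa(r)/\kappa(0)=1-r^2-r^4/2+O(r^6)$. A positive definite profile satisfies
$$\kappa(0)-\kappa(2r)\le4\big(\kappa(0)-\kappa(r)\big),$$
because $1-\cos2s\le4(1-\cos s)$. The bump profile violates this inequality for small $r$, in every dimension. The restart rate in [1] also vanishes below the target density. The configurations of Theorem V.1 are therefore spurious equilibria of that $N$-agent scheme, although its PDE model is globally stable.

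**Example V.3 (Underactuated system on the sphere).** On $S^2$ with normalized area, let $X_0=0$, and let $X_1,X_2$ generate rotations in the $(x_1,x_2)$ and $(x_1,x_3)$ planes, as in [1]. Then $L$ is symmetric, $\pi=1$ and $Gx_1=x_1/2$. Take $f=1+x_1$, and let $\mu_0$ tend to the uniform distribution. Writing $u=G\psi$ with $\psi$ a probability density gives $\mathcal E(1,f)=\max Gx_1=1/2$. Under Assumption IV.2, the motion per agent tends to $1/2$ in mean as $\eta\to0$. No stop-and-go strategy with vanishing error has a smaller limiting expected motion.

## VI. Conclusion

For stop-and-go deployment on a closed manifold, local sensing is asymptotically as efficient as centralized control. Under Assumption IV.2, a two-threshold law brings a finite nonholonomic swarm to rest near any bounded target, with motion approaching the Skorokhod lower bound. Its mean-field limit is a Stefan problem, and the sensing profiles for which the guarantee holds are exactly the positive definite ones.

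The exponents $a$ and $b$ have not been optimized. Our bound on the exact halting time is linear in $N$, although the integrated error bound is independent of $N$. It remains open whether the halting time is logarithmic, and whether the results extend to reflected nonholonomic motion or to agents that must avoid collisions.
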